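\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yin}{y^{\mathrm{in}}}
\newcommand{\yout}{y^{\mathrm{out}}}

\title{Round Lower Bounds for Distributed Optimization of Linearly Coupled \texorpdfstring{$M$}{M}-Convex Functions via Truncated Hall Systems}
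\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex relaxation of a sum of $M$-convex functions under $m$ linear coupling constraints can be solved by consensus ADMM, whose residual after $T$ rounds is $O(1/T)$. We show that no distributed method has a better dimension-free rate. The bound holds for two agents, the identity coupling and variables in $\{0,\pm1\}$, in dimension $T^{O(T)}\log C$, where $C$ is the message length. It allows randomization, unlimited local computation and arbitrary message content. For a totally unimodular $0/1$ coupling, dimension $O(T^5\log^6(TC))$ suffices, at the loss of a logarithmic factor in the residual. Reaching Shapley--Folkman accuracy therefore takes polynomially many rounds even when all quantities are polynomially bounded. For the identity coupling with quantities encoded in binary, we prove that $\Omega(m/\log(mC))$ rounds are needed to reach that accuracy or to decide feasibility. For the decision problem with polynomial messages, this is tight up to a factor $O(\log^2 m)$. We also show that two-party matroid intersection on $n$ elements needs $\Omega(\log n)$ rounds even with messages of $2^{\sqrt n}$ bits. The proofs store large lookup tables in $M$-convex sets defined by Hall's condition on small subfamilies.
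\end{abstract}

\section{Introduction}

A single $M$-convex function can be minimized by greedy exchanges, and so can be handled efficiently by the agent that owns it \citep{murota2003}. This paper is about the cost of coordinating several such agents. We consider the problem
\begin{align}
\min_{x_1,\ldots,x_N}~&\sum_{i=1}^N f_i(x_i)\label{eq:problem}\\
\text{s.t.}~&\sum_{i=1}^N A_ix_i=b,\qquad x_i\in\cX_i\subset\Z^{n_i},\nonumber
\end{align}
where $f_i$ is $M$-convex with bounded effective domain $\cX_i$ and is known only to agent $i$. The matrices $A_i\in\mathbb R^{m\times n_i}$ and the vector $b$ are public. We write $A:=[A_1\cdots A_N]$ and call $Ax-b$ the \emph{residual} of $x=(x_1,\ldots,x_N)$. We use $[n]:=\{1,\ldots,n\}$ and $w(S):=\sum_{e\in S}w_e$, and $\one_S$ is the indicator vector of $S$.

\citet{maggiar2026} solve the convex relaxation of~\eqref{eq:problem} by consensus ADMM and then round. From an optimal relaxed solution they obtain integer points $\bar x_i\in\cX_i$ with
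\begin{align}
\sum_if_i(\bar x_i)\le f^*_{\mathrm{cvx}},\qquad \|A\bar x-b\|_\infty\le m\max_i\|A_i\|_\infty,\label{eq:sf}
\end{align}
where $f^*_{\mathrm{cvx}}$ is the value of the relaxation and $\|A_i\|_\infty$ is the largest absolute row sum. We call~\eqref{eq:sf} the \emph{Shapley--Folkman guarantee}. The relaxation is the expensive stage of their method. Their iteration bound for it is $O(1/\varepsilon)$, and they propose strongly convex surrogates as a route to linear rates.

This raises the question of whether the slow rate belongs to ADMM or to the problem. The usual lower bounds for first-order methods do not answer it, because an agent knows its whole function. It can build any surrogate it likes, make many proximal calls at once, or send a summary of its exchange structure. Moreover, the exchange axiom is a strong restriction, and one might hope that it forces short and accurate summaries to exist. We show that none of these options improves the dimension-free rate.

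\paragraph{Contributions.} All lower bounds below hold for $N=2$ and for arbitrary randomized protocols with $T$ rounds and $C$ bits per message.
\begin{enumerate}
\item \textbf{The $1/T$ rate is optimal} (Theorem~\ref{thm:main}). With $A_1=A_2=I$, zero costs and variables in $\{0,\pm1\}$, no protocol guarantees a residual of $R/(20(T+2))$, where $R$ is the Euclidean norm of an exact solution. ADMM guarantees $5R/T$. The instances have $m=T^{O(T)}\log C$ rows.
\item \textbf{Polynomially many rounds with small numbers} (Theorem~\ref{thm:network} and Corollary~\ref{cor:network}). For a totally unimodular $0/1$ coupling with at most two ones per column, the same bound holds up to a factor $O(\log(TC))$, with $m=O(T^5\log^6(TC))$. The guarantee~\eqref{eq:sf} then needs $\Omega(m^{1/5}/\log^{6/5}(mC))$ rounds, with all variables bounded by $m^2$.
\item \textbf{A nearly linear bound with large quantities} (Theorem~\ref{thm:linear} and Proposition~\ref{prop:upper}). With $A_1=A_2=I$ and quantities of $O(m)$ bits, both~\eqref{eq:sf} and the feasibility question need $\Omega(m/\log(mC))$ rounds. Feasibility can be decided in $O(m\log m)$ rounds for any $N$ and any magnitudes, by a result of \citet{jiang2023}.
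\item \textbf{Matroids and gross substitutes} (Corollary~\ref{cor:matroid}). Two-party matroid intersection on $n$ elements needs $\Omega(\log n)$ rounds even for $C=2^{\sqrt n}$. So does computing the optimal welfare of two bidders with gross-substitutes valuations.
\end{enumerate}

\paragraph{Motivating Example}

\begin{example}[Two planners]\label{ex:placement}
Two planners place $q_1$ and $q_2$ units of inventory in $m$ facilities. Planner $i$ chooses $x_i$ in the \emph{canonical domain} $\{x\in\Z_{\ge0}^m:\sum_ex_e=q_i\}$ at a private $M$-convex cost, and the facility targets require $x_1+x_2=b$. This is the placement problem of \citet{maggiar2026} with two products. Each planner can compute as much as it wants between synchronizations and can send long reports. We ask how many synchronizations they need.
\end{example}

\subsection{Background}

\subsubsection{\texorpdfstring{$M$}{M}-Convexity}\label{sec:mconvex}

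Let $\chi_e$ be the $e$-th unit vector. A function $f:\Z^E\to\mathbb R\cup\{+\infty\}$ with nonempty effective domain is \emph{$M$-convex} if, whenever $f(x)$ and $f(y)$ are finite and $x_e>y_e$, there is $e'$ with $x_{e'}<y_{e'}$ and
\[
f(x)+f(y)\ge f(x-\chi_e+\chi_{e'})+f(y+\chi_e-\chi_{e'}).
\]
A set is $M$-convex if its indicator function is. For sets, one half of the exchange is enough.

\begin{lemma}[{\citealp[Thm.~4.3]{murota2003}}]\label{lem:exchange}
A nonempty $\cX\subseteq\Z^E$ is $M$-convex if and only if for all $x,y\in\cX$ and every $e$ with $x_e>y_e$ there is $e'$ with $x_{e'}<y_{e'}$ and $x-\chi_e+\chi_{e'}\in\cX$.
\end{lemma}

Translates, Cartesian products and Minkowski sums of $M$-convex sets are $M$-convex. A bounded $M$-convex set $\cX$ consists of the integer points of the base polytope of the submodular function $S\mapsto\max_{x\in\cX}x(S)$, and the $M$-convex subsets of $\{0,1\}^E$ are the base families of matroids \citep[Ch.~4]{murota2003}. $M$-convexity of functions is preserved by adding a separable convex function, by restricting to a box, and by infimal convolution, provided the result is proper \citep[Thm.~6.13]{murota2003}. We say that an instance of~\eqref{eq:problem} has \emph{zero costs} if each $f_i$ is the indicator function of $\cX_i$.

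\subsubsection{Distributed Protocols}

\begin{definition}
In a \emph{$(T,C)$-protocol} the agents share a random string and interact for $T$ rounds. In each round every agent broadcasts $C$ bits, which may depend in any way on its own function, the public data, the random string and the messages of earlier rounds. At the end, agent $i$ outputs a point $x_i\in\conv(\cX_i)$. For a decision problem, a designated agent outputs the answer instead.
\end{definition}

Outputs need not be integral and need not be communicated. A coordinator with no private input can be simulated by every agent. The model thus contains ADMM, dual decomposition, column generation, cutting-plane and interior-point methods, applied to the convex envelopes or to any surrogates. Our benchmark is the following form of the standard ergodic bound for ADMM \citep{he2012}. Appendix~\ref{app:admm} proves it for messages of finite length.

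\begin{proposition}[ADMM benchmark]\label{prop:admm}
Suppose the costs are zero, the total dimension is $n$, all coordinates are bounded by $B\ge1$ in absolute value, and some feasible point has Euclidean norm $R\ge1$. For $T\ge1$, consensus ADMM gives a deterministic $(T,O(n\log(2nBT)))$-protocol with $\|Ax-b\|_2\le3\|A\|_2R/T$, where $\|A\|_2$ is the spectral norm.
\end{proposition}

\subsubsection{Earlier Lower Bounds on Interaction}

Multi-round lower bounds in distributed convex optimization usually restrict the algorithm, for instance by confining its iterates to a span generated by gradients or local solves \citep{arjevani2015,scaman2018,luo2026}. Another line of work restricts access to the function and counts batches of oracle queries \citep{nemirovski1994,bubeck2019}. In that model, matroid intersection needs $\tilde\Omega(n^{1/3})$ batches \citep{chakrabarty2021}, and submodular minimization with large values needs $\Omega(n/\log n)$ \citep{chakrabarty2022}. The hard functions in these papers have short descriptions, which an agent in our model could simply transmit.

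Among unconditional bounds, \citet{guruswami2016} prove that deciding perfect matching with $p$ passes needs space $n^{1+\Omega(1/p)}/p^{O(1)}$, through a communication argument. \citet{assadi2019cuts} prove that $r$-round protocols for weighted minimum $s$--$t$ cut, and hence for submodular minimization, need $\Omega(n^2/r^5)$ bits. These instances are graphs, so the bounds say nothing once a message can hold the graph. \citet{assadi2019lp} show that two-dimensional linear programs with $n$ private constraints need about $n^{1/r}$ bits in $r$ rounds. Their argument rests on numbers of large bit length.

In economics, efficient allocation under gross substitutes needs only polynomial communication \citep{nisan2006}. The study of its round complexity was started by \citet{dobzinski2014}. For many unit-demand bidders with short messages, \citet{braverman2017} prove a bound of $\Omega(\log n/\log\log n)$ rounds. We are not aware of an earlier superconstant round bound for two matroids with messages of arbitrary polynomial length.

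We build on two existing ideas. The first is pointer chasing \citep{nisan1993,yehudayoff2020}. The second is the construction by \citet{balcan2018} of matroids in which a large family of nearly disjoint sets has small rank. They use it to show that submodular functions are hard to learn and to sketch. Our step is to design such sets so that they \emph{transmit} a pointer: supplying one block of coordinates with a codeword forces a prescribed codeword to appear on another block.

\section{The Chain Construction and Main Result}\label{sec:chain}

\subsection{Overview}

For the rest of the paper, fix integers $T\ge0$ and $C\ge1$, and set
\begin{align}
k:=T+2,\qquad s:=\lceil6\log_2(4kC)\rceil,\qquad P:=2^s.\label{eq:params}
\end{align}
Let $\pi_1,\ldots,\pi_k:[P]\to[P]$ be lookup tables. Agent~1 holds those with odd index and agent~2 those with even index. The \emph{pointers} are $a_0:=1$ and $a_j:=\pi_j(a_{j-1})$. The tables are much too large to send, and $T$ rounds do not suffice to follow the pointers to the end (Section~\ref{sec:pointer}).

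We encode each table as an $M$-convex set (Section~\ref{sec:hall}) and let the coupling constraints feed the output of one set into the input of the next (Section~\ref{sec:links}). In every point with a small residual, most of the mass then follows the pointers, so the point reveals $a_k$. For the main theorem, each link may lose only an $O(1/k)$ fraction of the mass.

\subsection{Pointer Chasing}\label{sec:pointer}

We need the following variant of the theorem of \citet{nisan1993}. Its proof follows their argument and is given in Appendix~\ref{app:pointer}.

\begin{lemma}\label{lem:pointer}
Let the tables be independent and uniformly random, and let $\phi:[P]\to[P]$ be fixed. Suppose that after a $(T,C)$-protocol one designated agent guesses $\phi(a_k)$ from its own tables and the messages. The guess is correct with probability at most $\max_c|\phi^{-1}(c)|/P+1/16$.
\end{lemma}

In particular, neither $a_k$ nor its parity can be found with probability $2/3$ for all tables.

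\subsection{Truncated Hall Systems}\label{sec:hall}

Let $E$ be a finite set and $(U_a)_{a\in\mathcal A}$ a finite family of subsets of $E$. For $J\subseteq\mathcal A$, write $U(J):=\bigcup_{a\in J}U_a$. Given $u\in\Z_{\ge0}^E$ and integers $q$, $\delta$ and $\tau\ge2$, define
\begin{align}
\mathcal D&:=\{w\in\Z^E:0\le w\le u,\ w(E)=q\},\nonumber\\
\cW&:=\{w\in\mathcal D:\ w(U(J))\ge\delta|J|\ \text{ for all }J\subseteq\mathcal A\text{ with }|J|<\tau\}.\label{eq:hall}
\end{align}
The inequalities are Hall's condition for serving a demand $\delta$ of each $a\in J$ from the supply in $U_a$. We impose them only for small $J$, which allows $\mathcal A$ to be far larger than $E$. We call $\cW$ a \emph{truncated Hall system}.

\begin{lemma}[$M$-convexity of truncated Hall systems]\label{lem:hall}
Suppose that $\cW\ne\varnothing$ and that
\begin{align}
w(U(J))\ge\delta|J|\qquad\text{for all }w\in\mathcal D\text{ and all }J\text{ with }\tau\le|J|\le2\tau-2.\label{eq:auto}
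\end{align}
Then $\cW$ is $M$-convex.
\end{lemma}

\begin{proof}
Let $w,w'\in\cW$ and $w_e>w'_e$, so that $w_e>0$. Call $J$ \emph{tight} if $|J|<\tau$ and $w(U(J))=\delta|J|$. Let $J$ and $J'$ be tight. By~\eqref{eq:hall} and~\eqref{eq:auto}, Hall's inequality holds for both $J\cup J'$ and $J\cap J'$. Hence
\begin{align*}
\delta|J|+\delta|J'|&=w(U(J\cup J'))+w(U(J)\cap U(J'))\\
&\ge w(U(J\cup J'))+w(U(J\cap J'))\ \ge\ \delta|J\cup J'|+\delta|J\cap J'|.
\end{align*}
Equality holds throughout. Thus $J\cap J'$ is tight, and $w$ vanishes on $(U(J)\cap U(J'))\setminus U(J\cap J')$. Since $w_e>0$, the tight sets $J$ with $e\in U(J)$ are closed under intersection.

If such a set exists, let $J_0$ be the smallest one and put $S:=U(J_0)$. Otherwise put $S:=E$. In both cases $e\in S$ and $w'(S)\ge w(S)$, so some $e'\in S$ has $w_{e'}<w'_{e'}$. The point $w-\chi_e+\chi_{e'}$ lies in $\mathcal D$. It satisfies every tight inequality, because a tight $J$ with $e\in U(J)$ also has $e'\in U(J)$. Every other inequality has slack at least one at $w$. Lemma~\ref{lem:exchange} completes the proof.
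\end{proof}

For $u=\one$, Lemma~\ref{lem:hall} is essentially the matroid construction of \citet{balcan2018}, written for the complements of bases. For $u=\one$ and $\tau=2$, it gives elementary split matroids \citep{berczi2023}.

\subsection{Chains of Links}\label{sec:links}

A chain is built from the following public data:
\begin{itemize}
\item disjoint \emph{layers} $E_0,\ldots,E_k$ with positive integer \emph{capacities} $L_0,\ldots,L_k$;
\item a \emph{codeword} $X_j(a)\subseteq E_j$ of size $\ell$ for each $j$ and each $a\in[P]$;
\item an integer \emph{leak} $\sigma\ge0$ and thresholds $\tau_1,\ldots,\tau_k\ge2$.
\end{itemize}

\paragraph{Links.} For $j\in[k]$, let $\cW_j$ be the truncated Hall system on $E_{j-1}\cup E_j$ whose upper bounds are the layer capacities, with threshold $\tau_j$ and
\begin{align}
U_a:=X_{j-1}(a)\cup X_j(\pi_j(a))\quad(a\in[P]),\qquad
\delta:=L_j\ell-\sigma,\qquad q:=L_{j-1}(|E_{j-1}|-\ell)+L_j\ell.\label{eq:link}
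\end{align}
The \emph{inflow} of $w\in\cW_j$ is $\yin_{j-1}:=L_{j-1}\one-w|_{E_{j-1}}$, and its \emph{outflow} is $\yout_j:=w|_{E_j}$. \emph{Link $j$} is the set of vectors $(-\yin_{j-1},\yout_j)$, which is a translate of $\cW_j$. Link $k+1$, the \emph{sink}, is the $M$-convex set of integer vectors $-\yin_k$ with $0\le\yin_k\le L_k\one$ and $\yin_k(E_k)=L_k\ell$.

\paragraph{The instance.} The coordinates are $E_0\cup\cdots\cup E_k$. Let $\cX_1$ be the product of the odd links. Let $\cX_2$ be the product of the even links, with the coordinates in $E_0$ fixed to zero. Each $\cX_i$ depends only on the tables of agent $i$. Put $\yout_0:=L_0\one_{X_0(a_0)}$, and let $b$ equal $-\yout_0$ on $E_0$ and zero elsewhere. The coupling is $x_1+x_2=b$, and its residual on layer $j$ is $\yout_j-\yin_j$.

We call the chain \emph{valid} if the following hold for every $j\in[k]$ and all tables:
\begin{itemize}
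\item[(V1)] condition~\eqref{eq:auto} holds for $\cW_j$;
\item[(V2)] for every $a$, the point with $\yin_{j-1}=L_{j-1}\one_{X_{j-1}(a)}$ and $\yout_j=L_j\one_{X_j(\pi_j(a))}$ lies in $\cW_j$.
\end{itemize}

\begin{proposition}[Propagation]\label{prop:chain}
In a valid chain, $\cX_1$ and $\cX_2$ are $M$-convex, and $\yin_j=\yout_j=L_j\one_{X_j(a_j)}$ defines a feasible integer point $x^*$. Every $x\in\conv(\cX_1)\times\conv(\cX_2)$, with residual $r$, satisfies
\begin{align}
\yin_k(X_k(a_k))\ \ge\ L_k\ell-k\sigma-r(Y),\qquad Y:=\bigcup_{j=0}^kX_j(a_j).\label{eq:propagate}
\end{align}
\end{proposition}

\begin{proof}
The first sentence follows from (V1), (V2) and Lemma~\ref{lem:hall}. For the second, define the deficiencies $D_j^{\mathrm{in}}:=L_j\ell-\yin_j(X_j(a_j))$ and $D_j^{\mathrm{out}}:=L_j\ell-\yout_j(X_j(a_j))$. Then $D_0^{\mathrm{out}}=0$ and $D_j^{\mathrm{in}}=D_j^{\mathrm{out}}+r(X_j(a_j))$. Hall's inequality for $J=\{a_{j-1}\}$ holds on $\conv(\cW_j)$, and it reads $D_j^{\mathrm{out}}\le D_{j-1}^{\mathrm{in}}+\sigma$. Summing over $j$ gives $D_k^{\mathrm{in}}\le k\sigma+r(Y)$.
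\end{proof}

\subsection{Main Theorem}

We now take unit capacities and a small leak. Condition (V1) is the delicate one, and we secure it by making each layer much smaller than the one before. A link conserves mass, so its inflow is at most the size of its output layer. That is too little to exhaust the supply in many input codewords at once.

Set
\begin{align}
L_j:=1,\quad\sigma:=2s+4,\quad\ell:=4k\sigma,\quad Q_j:=(30k)^{2(k+1-j)},\quad\tau_j:=8kQ_j,\label{eq:unitparams}
\end{align}
and let $E_j$ be a copy of $[\ell]\times[Q_j]$. Note that $Q_{k+1}=1$. Write $X_j(J):=\bigcup_{a\in J}X_j(a)$.

\begin{lemma}[Expanding codewords]\label{lem:expand}
For each $j\in\{0,\ldots,k\}$ there are codewords $X_j(a)\subseteq E_j$ of size $\ell$ such that
\begin{align}
|X_j(J)|\ge(\ell-\sigma/2)|J|\qquad\text{whenever }|J|\le16kQ_{j+1}.\label{eq:expand}
\end{align}
\end{lemma}

\begin{proof}
Let $X_j(a):=\{(i,c_i(a)):i\in[\ell]\}$, where the symbols $c_i(a)\in[Q_j]$ are independent and uniform. Fix $J$ of size $t\le16kQ_{j+1}$ and reveal its $\ell t$ symbols one at a time. Given the past, each symbol repeats an earlier element of $E_j$ with probability at most $t/Q_j$. The probability of at least $\sigma t/2$ repeats is therefore at most
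\[
\binom{\ell t}{\sigma t/2}\Big(\frac{t}{Q_j}\Big)^{\sigma t/2}\le\Big(\frac{8\mathrm ekt}{Q_j}\Big)^{\sigma t/2}\le\Big(\frac{128\mathrm e}{900}\Big)^{\sigma t/2}\le2^{-(s+2)t}.
\]
There are at most $2^{st}$ sets of size $t$, and $\sum_{t\ge1}4^{-t}<1$.
\end{proof}

\begin{lemma}\label{lem:valid}
The chain with parameters~\eqref{eq:unitparams} and the codewords of Lemma~\ref{lem:expand} is valid.
\end{lemma}

\begin{proof}
Fix $j\in[k]$. The expansion bound~\eqref{eq:expand} applies to $X_{j-1}$ for all $|J|\le2\tau_j$.

For (V1), let $w\in\mathcal D$. Since $q=|E_{j-1}|$, the total inflow equals $w(E_j)$, which is at most $|E_j|=\sigma\tau_j/2$. For $\tau_j\le|J|\le2\tau_j$ we obtain
\[
w(U(J))\ge w(X_{j-1}(J))\ge(\ell-\sigma/2)|J|-\sigma\tau_j/2\ge(\ell-\sigma)|J|.
\]

For (V2), let $w\in\mathcal D$ be the point associated with $a$, and let $1\le|J|<\tau_j$. On $E_{j-1}$, the vector $w$ is the indicator of the complement of $X_{j-1}(a)$. If $a\in J$, then $U(J)$ contains all $\ell$ units of outflow, so $w(U(J))=|X_{j-1}(J)|\ge(\ell-\sigma)|J|$. If $a\notin J$, then
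\[
w(U(J))\ge|X_{j-1}(J\cup\{a\})|-\ell\ge(\ell-\sigma/2)|J|-\sigma/2\ge(\ell-\sigma)|J|.\qedhere
\]
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $k$ and $s$ be as in~\eqref{eq:params}. There is a family of instances of~\eqref{eq:problem} with $N=2$, zero costs, $A_1=A_2=I$, a common right-hand side $b$, and
\[
\cX_1,\cX_2\subseteq\{0,\pm1\}^m,\qquad m\le s\,(30k)^{2k+3},
\]
with the following properties for $p\in\{1,2\}$. Every instance has a feasible integer point of $\ell_p$-norm $R_p\ge1$, where $R_p$ is the same throughout the family. No $(T,C)$-protocol achieves
\begin{align}
\|x_1+x_2-b\|_p\le\frac{R_p}{20(T+2)}\label{eq:main}
\end{align}
with probability at least $2/3$ on every instance.
\end{theorem}

\begin{proof}
Take the chain of Lemma~\ref{lem:valid}, with one instance for each choice of tables. Since $\ell\le12ks$, we have $m=\sum_j\ell Q_j\le2\ell Q_0\le s(30k)^{2k+3}$. The point $x^*$ of Proposition~\ref{prop:chain} has $(2k+1)\ell$ nonzero entries, so $R_1=R_2^2=(2k+1)\ell$.

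Suppose that the output satisfies~\eqref{eq:main}, and recall that $k\ge2$ and $|Y|=(k+1)\ell$. If $p=1$, then $r(Y)\le(2k+1)\ell/(20k)\le\ell/8$. If $p=2$, the Cauchy--Schwarz inequality gives
\[
r(Y)\le\frac{\ell\sqrt{(k+1)(2k+1)}}{20k}\le\frac\ell8.
\]
Since $k\sigma=\ell/4$, inequality~\eqref{eq:propagate} yields $\yin_k(X_k(a_k))\ge5\ell/8$.

The vector $\yin_k$ has entries in $[0,1]$ and total $\ell$. By~\eqref{eq:expand}, two distinct codewords share at most $\sigma$ elements. Every $a\ne a_k$ therefore has $\yin_k(X_k(a))\le\sigma+3\ell/8\le\ell/2$. The owner of the sink can thus recover $a_k$ from its own output, as the maximizer of $\yin_k(X_k(a))$. By Lemma~\ref{lem:pointer}, for random tables this happens with probability at most $1/P+1/16<2/3$.
\end{proof}

\begin{remark}[Tightness]
On these instances $\|A\|_2=\sqrt2$, so Proposition~\ref{prop:admm} gives a residual of at most $5R_2/T$ with messages of $O(m\log(mT))$ bits. The best dimension-free guarantee is therefore $\Theta(R_2/T)$. Since $m$ depends only logarithmically on $C$, the answer does not change for messages of $2^{\sqrt m}$ bits, after padding with coordinates fixed to zero. In a given dimension $m$, the theorem covers the first $\Omega(\log m/\log\log m)$ rounds.
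\end{remark}

\begin{remark}[Surrogates]
The proof uses only the domains. It therefore applies unchanged after any public cost is added, including a separable strongly convex quadratic. A surrogate may still give a linear rate, but the constants in that rate must depend on the dimension or on further features of the domains. This is so already for $N=2$.
\end{remark}

\section{Totally Unimodular Couplings}\label{sec:network}

The dimension in Theorem~\ref{thm:main} is exponential in $T$ because the layers shrink. If a variable may appear in two coupling rows, all layers can have the same size. The public coupling then offers the mass two possible continuations at each step, and a private matroid blocks the wrong one.

\begin{theorem}\label{thm:network}
Let $k$ and $s$ be as in~\eqref{eq:params}. There is a totally unimodular $0/1$ matrix $A$ with $m=O(k^5s^6)$ rows and $3m/2$ columns, with at most two ones per column and three per row. For this matrix and a fixed $b$, there is a family of two-agent instances with zero costs and variables in $\{0,\pm1\}$ with the following properties for $p\in\{1,2\}$. Every instance has a feasible integer point of the same $\ell_p$-norm $R_p\ge1$, and no $(T,C)$-protocol achieves $\|Ax-b\|_p\le R_p/(20ks)$ with probability at least $2/3$ on every instance.
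\end{theorem}

\begin{proof}
Set $h:=ks$, $\sigma:=32sh$ and $\ell:=4h\sigma$. Choose the integer $\rho$ with $3\ell/s\le2^\rho<6\ell/s$.

\emph{Step 1: Following the pointers one bit at a time.}
Identify $[P]$ with $\F_2^s$. A \emph{state} is a pair of registers $v=(v^0,v^1)\in\F_2^{2s}$. Write each $t\in[h]$ as $t=(j-1)s+\beta$ with $j\in[k]$ and $\beta\in[s]$. Let $g_t\in\F_2^{2s}$ be the unit vector of bit $\beta$ of register $j\bmod2$. Call $v$ \emph{wrong at step $t$} if this bit of $v$ differs from bit $\beta$ of $\pi_j(v^{(j-1)\bmod2})$. Exactly one of $v$ and $v+g_t$ is wrong at step $t$.

Let $v_0:=(a_0,0)$, and let $v_t$ be the member of $\{v_{t-1},v_{t-1}+g_t\}$ that is not wrong at step $t$. By induction, register $j\bmod2$ of $v_{js}$ equals $a_j$. In particular, $v_h$ determines $a_k$.

\emph{Step 2: Codewords.}
Let $G_1,\ldots,G_\ell:\F_2^{2s}\to\F_2^\rho$ be independent uniformly random linear maps. A fixed $v\ne0$ lies in at least $2s$ of their kernels with probability at most
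\[
\binom{\ell}{2s}2^{-2s\rho}\le(\mathrm e/6)^{2s}<4^{-s}.
\]
We can therefore fix the maps so that this happens for no $v\ne0$. Let $E_0,\ldots,E_h$ be copies of $[\ell]\times\F_2^\rho$, and put $X_t(v):=\{(i,G_iv):i\in[\ell]\}\subseteq E_t$. The codewords of two distinct states share fewer than $2s$ elements. Hence every set $J$ of at most $16h$ states satisfies
\begin{align}
|X_t(J)|\ge\ell|J|-s|J|^2\ge(\ell-\sigma/2)|J|.\label{eq:expand2}
\end{align}

\emph{Step 3: Private sets.}
For $t\in[h]$, let $\cW_t$ be the truncated Hall system on $E_t$ with
\[
u=\one,\qquad q=|E_t|-\ell,\qquad\delta=\ell-\sigma,\qquad\tau=8h=2\ell/\sigma,
\]
whose family consists of the codewords of the states that are wrong at step $t$. For $w\in\mathcal D$ and $\tau\le|J|\le2\tau$, the bound~\eqref{eq:expand2} gives $w(X_t(J))\ge(\ell-\sigma/2)|J|-\ell\ge\delta|J|$. So~\eqref{eq:auto} holds.

Next let $w=\one-\one_{X_t(v_t)}$, and let $J$ be a set of wrong states with $1\le|J|<\tau$. Since $v_t\notin J$,
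\[
w(X_t(J))=|X_t(J\cup\{v_t\})|-\ell\ge(\ell-\sigma/2)|J|-\sigma/2\ge\delta|J|.
\]
Thus $w\in\cW_t$, and $\cW_t$ is $M$-convex by Lemma~\ref{lem:hall}. The holder of the table used at step $t$ receives the variables $-y_t:=w-\one$ with $w\in\cW_t$. On the convex hull of this set, $y_t$ has entries in $[0,1]$ and total $\ell$, and
\begin{align}
y_t(X_t(v))\le\sigma\qquad\text{for every $v$ that is wrong at step }t.\label{eq:blocked}
\end{align}

\emph{Step 4: The coupling.}
From each $(i,c)\in E_{t-1}$, draw arcs to $(i,c)\in E_t$ and to $(i,c+G_ig_t)\in E_t$. The two arcs may be parallel. Agent~1 receives $0/1$ variables $z_t$ on these arcs, subject only to a total of $\ell$. This is an $M$-convex set. With the constant $y_0:=\one_{X_0(v_0)}$, the coupling rows are, for $t\in[h]$,
\[
z_t(\text{arcs leaving }e)-y_{t-1}(e)=0\quad(e\in E_{t-1}),\qquad
z_t(\text{arcs entering }e)-y_t(e)=0\quad(e\in E_t).
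\]
In the variables $z_t$ and $-y_t$, all nonzero coefficients equal one, and each row has at most three. Each column has at most one nonzero among the rows of each of the two kinds, so $A$ is totally unimodular. There are $m=2h\ell2^\rho=O(sh^5)=O(k^5s^6)$ rows and $3m/2$ columns.

By linearity of the $G_i$, the arcs leaving $X_{t-1}(v)$ form one matching onto $X_t(v)$ and one onto $X_t(v+g_t)$. Routing $\ell$ units through $X_0(v_0),\ldots,X_h(v_h)$ therefore gives a feasible point, with $R_1=R_2^2=2h\ell$.

\emph{Step 5: Decoding.}
Consider any output. Let $Y_t$ consist of the ``leaving'' rows of $X_{t-1}(v_{t-1})$ and the ``entering'' rows of $X_t(v_{t-1})\cup X_t(v_{t-1}+g_t)$. Using $z_t\ge0$ and~\eqref{eq:blocked}, we get
\[
y_t(X_t(v_t))\ge y_{t-1}(X_{t-1}(v_{t-1}))-\sigma-\sum_{e\in Y_t}|r_e|.
\]
The sets $Y_t$ are disjoint, and their union $Y$ has at most $3h\ell$ rows. Suppose that
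\begin{align}
\sum_{e\in Y}|r_e|\le\ell/8.\label{eq:smallres}
\end{align}
Then $y_h(X_h(v_h))\ge\ell-h\sigma-\ell/8=5\ell/8$, while every other codeword carries at most $2s+3\ell/8<5\ell/8$. The owner of $y_h$ can then recover $v_h$, and hence $a_k$. By Lemma~\ref{lem:pointer}, no protocol achieves~\eqref{eq:smallres} with probability $2/3$ for all tables.

Finally, $\|r\|_p\le R_p/(20h)$ implies~\eqref{eq:smallres}. Indeed, the left side of~\eqref{eq:smallres} is then at most $\ell/10$ for $p=1$, and at most $\sqrt6\,\ell/20$ for $p=2$.
\end{proof}

\begin{corollary}\label{cor:network}
Consider two-agent instances with at most $m$ rows, at most $3m/2$ variables, a totally unimodular $0/1$ coupling, and variables bounded by $m^2$ in absolute value. A $(T,C)$-protocol that meets the guarantee~\eqref{eq:sf} with probability $2/3$ on all feasible such instances has $T+2=\Omega(m^{1/5}/\log^{6/5}(mC))$.
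\end{corollary}

\begin{proof}
Let $m_0=O(k^5s^6)$ be the number of rows in Theorem~\ref{thm:network}, and put $\Lambda:=72hm_0\le m_0^2$. Replace each $\cX_i$ by the Minkowski sum of $\Lambda$ copies of itself, and replace $b$ by $\Lambda b$. The new domains are $M$-convex, with convex hulls $\Lambda\conv(\cX_i)$. An output that satisfies~\eqref{eq:sf} has residual at most $3m_0$ in each row. After division by $\Lambda$ it satisfies~\eqref{eq:smallres}, because $3h\ell\cdot3m_0/\Lambda=\ell/8$. We must therefore have $m_0>m$, which gives the bound.
\end{proof}

For couplings of this kind and messages of polynomial length, no method can thus reach residual $\varepsilon$ in $\mathrm{polylog}(m/\varepsilon)$ rounds.

\section{The Identity Coupling with Large Quantities}\label{sec:linear}

We return to $A_1=A_2=I$. A second way to satisfy (V1) is to keep the layers equal in size and to shrink the capacities. Each round then costs only $O(s)$ coordinates and three bits of magnitude.

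\subsection{A Chain Without Leak}

Let $\ell:=16s$. There are $P$ binary words $c(a)\in\{0,1\}^\ell$ with pairwise Hamming distances $d(a,a')>\ell/4$. Indeed, by Hoeffding's inequality a random pair fails with probability at most $\mathrm e^{-\ell/8}<P^{-2}$. Let $E_j$ be a copy of $[\ell]\times\{0,1\}$. For a positive integer $L$, set
\begin{align}
X_j(a):=\{(i,c_i(a)):i\in[\ell]\},\qquad L_j:=8^{k-j}L,\qquad\sigma:=0,\qquad\tau_j:=2.\label{eq:bigparams}
\end{align}

\begin{lemma}\label{lem:validbig}
The chain~\eqref{eq:bigparams} is valid. Moreover, its sink can be replaced by a public $M$-convex subset so that the instance is feasible if $a_k$ is odd, and has an infeasible relaxation if $a_k$ is even.
\end{lemma}

\begin{proof}
Here $\delta=L_j\ell$ and $q=(L_{j-1}+L_j)\ell$. For (V1), let $J=\{a,a'\}$ with $a\ne a'$. The coordinates outside $U(J)$ have total capacity at most $L_{j-1}(\ell-d(a,a'))+L_j\ell$. Every $w\in\mathcal D$ therefore has
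\[
w(U(J))\ge L_{j-1}d(a,a')\ge2L_j\ell=2\delta.
\]
For (V2), the point $w$ associated with $a$ has $w(U_a)=\delta$, and $w(U_{a'})\ge L_{j-1}d(a,a')\ge\delta$ for $a'\ne a$.

For the new sink, require $w:=L\one-\yin_k$ to lie in the truncated Hall system on $E_k$ with $u=L\one$, $q=L\ell$, $\delta=L\ell/8$ and $\tau=2$, whose family consists of the $X_k(a)$ with $a$ even. As above, the union of two distinct codewords carries at least $Ld(a,a')\ge2\delta$, so~\eqref{eq:auto} holds. For odd $a$, the point with $\yin_k=L\one_{X_k(a)}$ has $w(X_k(a'))=Ld(a,a')\ge\delta$ for all even $a'$. Hence the new sink is $M$-convex, and $x^*$ stays feasible when $a_k$ is odd.

When $a_k$ is even, the new sink requires $\yin_k(X_k(a_k))\le7L\ell/8$. A zero residual would give $\yin_k(X_k(a_k))\ge L\ell$ by~\eqref{eq:propagate}, so the relaxation is infeasible.
\end{proof}

\subsection{Lower and Upper Bounds}

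\begin{theorem}\label{thm:linear}
Let $k$ and $s$ be as in~\eqref{eq:params}, and let $m:=32(k+1)s$. Consider instances with $N=2$ and $A_1=A_2=I\in\mathbb R^{m\times m}$. No $(T,C)$-protocol performs either of the following tasks with probability at least $2/3$ on every instance.
\begin{enumerate}
\item[(a)] Decide feasibility, when the costs are zero and all variables are at most $8^k$ in absolute value.
\item[(b)] Meet the guarantee~\eqref{eq:sf} on feasible instances of Example~\ref{ex:placement} with integer costs and $\|b\|_\infty\le8^{k+1}m^2$.
\end{enumerate}
In particular, with $m$ rows and quantities of $O(m)$ bits, both tasks require $T+2=\Omega(m/\log(mC))$.
\end{theorem}

\begin{proof}
The chain~\eqref{eq:bigparams} has $2\ell(k+1)=m$ coordinates. For (a), take $L=1$ and the modified sink. Deciding feasibility then reveals the parity of $a_k$, which Lemma~\ref{lem:pointer} excludes.

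For (b), take $L=8(k+1)m$ and the original sink. Translate the two sets as follows. Use the variables $w$ on each link and $L\one-\yin_k$ on the sink, and give agent~2 the constant $\yout_0$ on $E_0$. The translated sets $\cX_i'$ are nonnegative, and their coordinate sums $q_i$ are public. The right-hand side becomes $L_j$ on layer $j$, and residuals are unchanged.

On the canonical domain with total $q_i$, define
\[
f_i(x):=\min_{x'\in\cX_i'}\|x-x'\|_1.
\]
This is the infimal convolution of the indicator of $\cX'_i$ with the $\ell_1$-norm on the zero-sum hyperplane, restricted to the nonnegative orthant. It is therefore $M$-convex. The instance is feasible and $f^*_{\mathrm{cvx}}=0$.

An output that satisfies~\eqref{eq:sf} has cost zero, so it lies in $\cX_1'\times\cX_2'$. It also has $r(Y)\le(k+1)\ell m=L\ell/8$. By~\eqref{eq:propagate}, $\yin_k(X_k(a_k))\ge7L\ell/8$. Any other codeword shares fewer than $3\ell/4$ elements with $X_k(a_k)$, so it carries less than $3L\ell/4+L\ell/8=7L\ell/8$. The owner of the sink can thus recover $a_k$, and Lemma~\ref{lem:pointer} applies again.
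\end{proof}

Part (a) is nearly tight, whatever the size of the numbers.

\begin{proposition}\label{prop:upper}
For any $N$ and $A_1=\cdots=A_N=I$, feasibility of~\eqref{eq:problem} can be decided with high probability in $O(m\log m)$ rounds, in each of which agent $i$ sends one point of $\cX_i$.
\end{proposition}

\begin{proof}
Let $F(S):=\sum_i\max_{x\in\cX_i}x(S)-b(S)$ for $S\subseteq[m]$. This function is submodular. By the facts recalled in Section~\ref{sec:mconvex}, the instance is feasible exactly when $b$ is integral, $F([m])=0$ and $\min_SF(S)\ge0$.

\citet{jiang2023} gives a randomized algorithm, with exponential running time, that minimizes a submodular function on $m$ elements with high probability using $O(m\log m)$ subgradients of its Lov\'asz extension. For $F$, a subgradient at $\lambda$ is $\sum_ix_i-b$, where $x_i$ is the greedy maximizer of $\lambda^\top x$ over $\cX_i$. Each subgradient thus takes one round. One more round evaluates $F$ at the minimizer and at $[m]$.
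\end{proof}

\begin{corollary}[Matroids and gross substitutes]\label{cor:matroid}
Let $n$ be sufficiently large, and let each of two agents hold a matroid on the same $n$ elements. With $C\le2^{\sqrt n}$, more than $\frac17\log_2n-2$ rounds are needed to decide with probability $2/3$ whether the matroids have a common base. The same bound holds for computing the optimal welfare of two bidders whose valuations are matroid rank functions, and hence gross substitutes.
\end{corollary}

\begin{proof}
Take the instances of Theorem~\ref{thm:linear}(a), translated to nonnegative sets $\cX'_i$ as in the proof of part (b). Replace each coordinate of layer $j$ by $L_j$ elements. Call a set of elements a base for agent $i$ if its vector of counts lies in $\cX_i'$.

These families satisfy the base exchange axiom. To see this, let $S$ and $S'$ be bases and let $e\in S\setminus S'$. If $S'\setminus S$ contains a copy of the same coordinate as $e$, exchange $e$ for that copy. Otherwise $S$ has the larger count in this coordinate, and Lemma~\ref{lem:exchange} supplies an exchange.

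The instance is feasible exactly when the ground set splits into a base of each matroid. Equivalently, the first matroid and the dual of the second have a common base. The two ranks sum to the number of elements, so this is also equivalent to the optimal welfare being equal to that number.

There are $\sum_j2\ell L_j\le37\cdot8^ks$ elements. For $k\le\frac17\log_2n$ we have $s=O(\sqrt n)$, so this number is $O(n^{13/14})$. We pad to $n$ elements with loops of one matroid that are coloops of the other.
\end{proof}

\section{Conclusion}

$M$-convexity makes each agent's own problem easy, but it does not make coordination fast. A truncated Hall system can hold a table far larger than any message, and linear coupling can force the agents to look up such tables in sequence. This gives three lower bounds that hold for all protocols. The dimension-free rate of ADMM is optimal for the identity coupling. Totally unimodular couplings need polynomially many rounds even with small numbers. With quantities in binary, the identity coupling needs a nearly linear number of rounds, which is tight up to logarithmic factors for deciding feasibility.

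All three are worst-case statements about functions with long descriptions. They do not apply to separable or laminar costs that an agent can transmit in full. They also do not settle the question of \citet{maggiar2026} on surrogates whose loss is independent of $N$. They only limit the rate that any such surrogate can deliver.

The main case we leave open is the identity coupling with polynomially bounded quantities, which includes two-party matroid intersection. There our lower bound on the number of rounds is only logarithmic in the dimension, and we do not know whether polylogarithmically many rounds suffice. We also do not expect the exponent $1/5$ in Corollary~\ref{cor:network} to be optimal.

\begin{thebibliography}{99}

\bibitem[Arjevani and Shamir(2015)]{arjevani2015}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

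\bibitem[Assadi et~al.(2019a)]{assadi2019cuts}
S.~Assadi, Y.~Chen, and S.~Khanna. Polynomial pass lower bounds for graph streaming algorithms. In \emph{STOC}, 2019a.

\bibitem[Assadi et~al.(2019b)]{assadi2019lp}
S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019b.

\bibitem[Balcan and Harvey(2018)]{balcan2018}
M.-F. Balcan and N.~J.~A. Harvey. Submodular functions: Learnability, structure, and optimization. \emph{SIAM Journal on Computing}, 47(3), 2018.

\bibitem[B\'erczi et~al.(2023)]{berczi2023}
K.~B\'erczi, T.~Kir\'aly, T.~Schwarcz, Y.~Yamaguchi, and Y.~Yokoi. Hypergraph characterization of split matroids. \emph{Journal of Combinatorial Theory, Series A}, 194, 2023.

\bibitem[Braverman and Oshman(2017)]{braverman2017}
M.~Braverman and R.~Oshman. A rounds vs.\ communication tradeoff for multi-party set disjointness. In \emph{FOCS}, 2017.

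\bibitem[Bubeck et~al.(2019)]{bubeck2019}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.

\bibitem[Chakrabarty et~al.(2021)]{chakrabarty2021}
D.~Chakrabarty, Y.~Chen, and S.~Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. Preliminary version in \emph{FOCS}, 2021.

\bibitem[Chakrabarty et~al.(2022)]{chakrabarty2022}
D.~Chakrabarty, A.~Graur, H.~Jiang, and A.~Sidford. Improved lower bounds for submodular function minimization. In \emph{FOCS}, 2022.

\bibitem[Dobzinski et~al.(2014)]{dobzinski2014}
S.~Dobzinski, N.~Nisan, and S.~Oren. Economic efficiency requires interaction. In \emph{STOC}, 2014.

\bibitem[Eckstein and Bertsekas(1992)]{eckstein1992}
J.~Eckstein and D.~P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Mathematical Programming}, 55, 1992.

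\bibitem[Guruswami and Onak(2016)]{guruswami2016}
V.~Guruswami and K.~Onak. Superlinear lower bounds for multipass graph processing. \emph{Algorithmica}, 76(3), 2016.

\bibitem[He and Yuan(2012)]{he2012}
B.~He and X.~Yuan. On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. \emph{SIAM Journal on Numerical Analysis}, 50(2), 2012.

\bibitem[Jiang(2023)]{jiang2023}
H.~Jiang. Minimizing convex functions with rational minimizers. \emph{Journal of the ACM}, 70(1), 2023.

\bibitem[Luo et~al.(2026)]{luo2026}
R.~Luo, A.~Rodomanov, and S.~U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

\bibitem[Maggiar and Candogan(2026)]{maggiar2026}
A.~Maggiar and O.~Candogan. Distributed optimization of $M$-convex functions subject to linear constraints via continuous relaxation and Shapley-Folkman decomposition. arXiv:2611.27732, 2026.

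\bibitem[Murota(2003)]{murota2003}
K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem[Nemirovski(1994)]{nemirovski1994}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4), 1994.

\bibitem[Nisan and Segal(2006)]{nisan2006}
N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129(1), 2006.

\bibitem[Nisan and Wigderson(1993)]{nisan1993}
N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1), 1993.

\bibitem[Scaman et~al.(2018)]{scaman2018}
K.~Scaman, F.~Bach, S.~Bubeck, L.~Massouli\'e, and Y.~T. Lee. Optimal algorithms for non-smooth distributed optimization in networks. In \emph{NeurIPS}, 2018.

\bibitem[Yehudayoff(2020)]{yehudayoff2020}
A.~Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 29(4), 2020.

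\end{thebibliography}

\appendix

\section{Proof of the Pointer-Chasing Bound}\label{app:pointer}

\paragraph{Proof of Lemma~\ref{lem:pointer}.}
By averaging over the random string, we may assume that the protocol is deterministic. Add a round $T+1=k-1$ in which the designated agent announces its guess, using $s$ bits. For $0\le j\le k-1$, let $Z_j$ consist of the messages of the first $j$ rounds together with $a_1,\ldots,a_j$.

Given $Z_{j-1}$, each message of round $j$ is a function of its sender's tables, and $a_j$ is a function of $\pi_j$. The two agents' tables therefore remain independent given $Z_j$. Let $\eta_j$ be the expected total variation distance between the law of $a_{j+1}$ given $Z_j$ and the uniform law on $[P]$. Then $\eta_0=0$. The guess is part of $Z_{k-1}$, so it suffices to prove that $\eta_{k-1}\le1/16$.

Fix $1\le j\le k-1$. Call the holder of $\pi_j$ the first agent and the holder of $\pi_{j+1}$ the second. Let $W$ consist of $Z_{j-1}$ and the second agent's message in round $j$. Conditional independence has two consequences.
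\begin{enumerate}
\item[(i)] The law of $a_j$ given $W$ equals its law given $Z_{j-1}$.
\item[(ii)] The law of $\pi_{j+1}$ given $Z_j$ equals its law given $W$. This holds because, given $W$, the rest of $Z_j$ is a function of the first agent's tables.
\end{enumerate}
Let $\theta_W(a)\in[0,1]$ be the total variation distance between the law of $\pi_{j+1}(a)$ given $W$ and the uniform law. By (ii) and then (i),
\[
\eta_j=\E\,\theta_W(a_j)\le\eta_{j-1}+\frac1P\sum_{a\in[P]}\E\,\theta_W(a).
\]

The entries of $\pi_{j+1}$ are independent, so the mutual informations satisfy
\[
\sum_aI(\pi_{j+1}(a);W)\le H(W)\le2k(C+s).
\]
Pinsker's inequality and concavity of the square root now give $\eta_j\le\eta_{j-1}+\sqrt{2k(C+s)/P}$.

Put $\xi:=P^{1/6}$, so that $\xi\ge4kC\ge8$. Then $k\le\xi/4$ and $C+s\le\xi+6\log_2\xi\le7\xi$. Therefore
\[
\eta_{k-1}^2\le\frac{2k^3(C+s)}{P}\le\frac{7}{32\,\xi^2}<\frac1{256}.\qquad\qed
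\]

\section{The ADMM Benchmark}\label{app:admm}

\paragraph{Proof of Proposition~\ref{prop:admm}.}
Let $\mathcal B:=\prod_i\conv(\cX_i)$ and $\mathcal C:=\{z:Az=b\}$, with Euclidean projections $\Pi_{\mathcal B}$ and $\Pi_{\mathcal C}$. Let $x^*\in\mathcal B\cap\mathcal C$ have norm $R$. We write consensus ADMM in its Douglas--Rachford form \citep{eckstein1992}. Starting from $v^0:=\Pi_{\mathcal C}(0)$, set
\[
z^j:=\Pi_{\mathcal C}(v^j),\qquad x^{j+1}:=\Pi_{\mathcal B}(2z^j-v^j),\qquad v^{j+1}:=v^j+\tilde x^{j+1}-z^j.
\]
Here $\tilde x^{j+1}$ is a rounding of $x^{j+1}$ with Euclidean error at most $1/T$. Each agent computes its own block of $x^{j+1}$ and broadcasts the rounded block, which takes $O(n\log(2nBT))$ bits. The vectors $v^j$ and $z^j$ are then known to all.

Without rounding, the map $v^j\mapsto v^{j+1}$ is the average of the identity and $(2\Pi_{\mathcal B}-I)\circ(2\Pi_{\mathcal C}-I)$. It is therefore nonexpansive, and it fixes $x^*$. With rounding, we obtain $\|v^T-x^*\|_2\le\|v^0-x^*\|_2+1\le R+1$.

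Since $Az^j=Av^0=b$, the updates telescope to
\[
\sum_{j=1}^T(A\tilde x^j-b)=Av^T-b=A(v^T-x^*).
\]
The agents output $x:=\frac1T\sum_{j=1}^Tx^j$, which lies in $\mathcal B$. It satisfies
\[
\|Ax-b\|_2\le\frac{\|A\|_2(R+2)}{T}\le\frac{3\|A\|_2R}{T}.\qquad\qed
\]

\end{document}
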